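\documentclass[11pt]{amsart}
\usepackage{amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}[1]{\,\mathrm{d}#1}
\newcommand{\hu}{\widehat{u}}
\newcommand{\tu}{\widetilde{u}}
\newcommand{\tv}{\widetilde{v}}
\newcommand{\ou}{\overline{u}}
\newcommand{\op}{\overline{p}}
\DeclareMathOperator{\diver}{div}
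\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[ADMM with local step sizes]{ADMM with local step sizes and the mesh-independent complexity of total variation denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For nonsmooth convex problems, $J$ iterations of the alternating direction method of multipliers (ADMM) give an energy error $\cO(1/J)$. This article considers problems in which one functional is an $L^1$-norm and devises a rule that adjusts the step size separately on every element. Given a pointwise bound $M$ for the argument of that norm at a minimizer, the error is at most $128\|M\|_{L^1}/J^2$, without smoothness or strong convexity. No rule for scalar step sizes has this property. For total variation denoising on the unit cube with linear finite elements of mesh size $h$, suitable functions $M$ are computed from the data and the iterates. An energy error of order $\eps\ge h^{2/3}$ is reached in $\cO(\eps^{-3/4}|\log\eps|^{1/2})$ iterations for every bounded image, and in $\cO(\eps^{-1/2}|\log\eps|)$ iterations for piecewise Lipschitz images whose edges are disjoint closed $C^2$ hypersurfaces inside the cube. The constants do not depend on $h$, and each iteration solves one linear elliptic problem with a variable coefficient. The best previous mesh-independent bound known to us is $\cO(\eps^{-3/2})$.
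\end{abstract}

\maketitle

\section{Introduction}

Splitting methods reduce a nonsmooth variational problem to a sequence of linear equations and pointwise operations. How many of these are needed depends strongly on the step size and, for discretized problems, typically on the mesh. Here, we aim at a step size rule that provably raises the order of convergence of the alternating direction method of multipliers (ADMM) of \cite{gm75,gm76}, with constants that do not deteriorate under mesh refinement.

We consider problems of the form
\begin{equation}\label{eq:problem}
\inf_{u\in X} I(u),\qquad I(u)=\int_\Omega |Bu|\dv{x}+G(u),
\end{equation}
with a linear operator $B$ and a convex functional $G$. The main example is the $TV$-$L^2$ or ROF problem \cite{rof92}, in which $B=\nabla$ and $G(u)=\frac\alpha2\|u-g\|^2$. Its solution may have jumps. In that case it does not belong to $H^1(\Omega)$, the space in which the ADMM measures distances.

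He and Yuan prove in \cite{hy12} an ergodic rate $\cO(1/J)$ for the ADMM. Goldstein et al.\ obtain in \cite{gosb14} the rate $\cO(1/J^2)$ for an extrapolated variant, under assumptions that include the strong convexity of both functionals. The accelerated primal-dual method of Chambolle and Pock \cite{cp11} has this rate for the ROF problem, but its constant contains $\|B\|^2\sim h^{-2}$.

Rules for varying a scalar step size are studied by He, Yang and Wang \cite{hyw00}, Bartels and Milicevic \cite{bm17}, and Lorenz and Tran-Dinh \cite{lt19}. Our starting point is \cite{bm17}, where the step size is reduced whenever the residual fails to contract. The experiments there show that the iteration numbers for the ROF problem then grow much more slowly under refinement. The linear convergence theory of \cite{bm17} does not cover this problem, which raises the question of what step size adjustment can guarantee for it. Matrix-valued step sizes are admitted by Kontogiorgis and Meyer \cite{km98}. For recent work on adapting the scaling during the iteration we refer to \cite{zgu26,pc26}.

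Jacobs, L\'eger, Li and Osher show in \cite{jllo19} that a primal-dual method with suitably chosen scalar step sizes reaches the energy error $\eps$ for the ROF problem with $\cO(\eps^{-3/2})$ constant-coefficient elliptic solves, independently of the grid. We are not aware of a better mesh-independent bound. On a mesh with $n$ elements, the known bounds on the number of linear solves contain the factor $n^{1/2}$ for interior point methods \cite{gy05} and $n^{1/3}$ for reweighted least squares methods \cite{cmmp13,ev19}. For related flow problems on graphs, Sherman \cite{sherman17} obtains the order $\eps^{-1}$ up to logarithmic factors. Recently, a primal-dual multigrid method with rate $\cO(1/J)$ has been proposed in \cite{gv26}, and a locally superlinearly convergent Newton method for a regularized problem in \cite{bk26}.

In this paper the step size is a function of the position. We use the following strategy:
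\begin{enumerate}
\item Choose a function $M$ that bounds $|Bv|$ for some almost minimizing $v$.
\item Smooth the modulus in \eqref{eq:problem} logarithmically and carry out a fixed number of ADMM steps.
\item On every element, take the new step size inversely proportional to the average length of the auxiliary variable during these steps.
\item Divide the smoothing parameter by four, double the number of steps, and return to (2).
\end{enumerate}
Our results are the following.
\begin{itemize}
\item After $J$ iterations the output $\hu$ satisfies
\[
I(\hu)\le \inf_{|Bv|\le M} I(v)+\frac{128\,\|M\|_{L^1(\Omega)}}{J^2}
\]
(Theorem~\ref{thm:main}). Besides solvability of the subproblems, only convexity of $G$ is used. With scalar step sizes, however chosen, the worst-case error in this class is at least of order $1/J$ (Proposition~\ref{prop:scalar}).
\item For the ROF problem on the unit cube with linear finite elements and any bounded $g$, the error $\cO(\eps)$ is reached in $\cO(\eps^{-3/4}|\log\eps|^{1/2})$ iterations, uniformly in $h\le\eps^{3/2}$ (Theorem~\ref{thm:bounded}).
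\item If in addition $g$ is piecewise Lipschitz with disjoint closed $C^2$ edges inside the cube, then $\cO(\eps^{-1/2}|\log\eps|)$ iterations suffice (Theorem~\ref{thm:edges}).
\end{itemize}
The condition $h\le\eps^{3/2}$ says that the tolerance is not below our bound $h^{2/3}$ for the discretization error.

Several ingredients have precursors. Weights of the form $1/|\nabla u|$ appear in the lagged diffusivity iteration \cite{vo96}, and the ADMM is combined with a decreasing logarithmic barrier in \cite{lmyz21}. Lemma~\ref{lem:step} is a weighted form of the standard energy estimate, cf.~\cite{hy12,bm17}. Our comparison functions use a stopping time argument in the spirit of Lipschitz truncation \cite{af84} and the cancellation between opposite inner variations, cf.~\cite{valkonen15}. Proposition~\ref{prop:bernstein} is a weighted variant of the Lipschitz estimates in \cite{ccn11,porretta21} and is proved by Bernstein's method, as in \cite{porretta21}.

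Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:admm} we define and analyze the method and prove the lower bound for scalar step sizes. Section~\ref{sec:rof} constructs the functions $M$ for the ROF problem, and Section~\ref{sec:conclusion} contains a conclusion. Two regularity estimates are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Let $\Omega=(0,1)^d$. The inner product and norm of $L^2(\Omega;\R^l)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. For functions of bounded variation we refer to \cite{afp00}. We fix a smooth, radial, nonnegative function $\rho$ with integral one and support in the open unit ball. We also use the kernel $\kappa(x)=c_d\exp(-(1+|x|^2)^{1/2})$, normalized to have integral one, which satisfies $|\nabla\kappa|\le\kappa$. We write $\rho_s=s^{-d}\rho(\cdot/s)$ and define $\kappa_s$ likewise. For a cube $Q$, the side length is $s_Q$, and $tQ$ is the concentric cube of side length $ts_Q$.

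\subsection{Finite element spaces}
Let $\cT_h$ belong to a shape regular family of conforming triangulations of $\Omega$, where $h$ is the largest diameter of an element. Quasi-uniformity is not needed. The barycenter of $T\in\cT_h$ is $x_T$. As in \cite{bm17}, $\cS^1(\cT_h)$ consists of the continuous, elementwise affine functions and $\cL^0(\cT_h)^l$ of the elementwise constant maps into $\R^l$. Products, quotients and inequalities of functions are meant pointwise.

\section{Alternating direction method with local step sizes}\label{sec:admm}

\subsection{Minimization problem and augmented Lagrangian}
Let $X$ be a finite-dimensional space, $Y=\cL^0(\cT_h)^l$, and $B:X\to Y$ linear. Let $G:X\to\R\cup\{+\infty\}$ be convex, proper and lower semicontinuous, and define $I$ by \eqref{eq:problem}. To ensure that the subproblems below have solutions, we assume that $B$ is injective or $G$ is coercive.

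For $a>0$ we use the convex, nondecreasing $C^1$ function
\[
\varphi_a(t)=\begin{cases}0,&0\le t\le a,\\ t-a-a\log(t/a),&t>a.\end{cases}
\]
For positive functions $\tau,a\in\cL^0(\cT_h)$ the augmented Lagrangian is
\[
L_{\tau,a}(u,p;\lambda)=\int_\Omega\varphi_a(|p|)\dv{x}+G(u)+(\lambda,Bu-p)+\frac12\int_\Omega\tau|Bu-p|^2\dv{x}.
\]

\subsection{Algorithm and convergence}

\begin{algorithm}[Local-ADMM]\label{alg:local}
Choose a positive function $M\in\cL^0(\cT_h)$ and a number of stages $K\ge1$. Set $w_0=M$, $\op_0=0$ and $k=1$.\\
(1) Set $u^0=0$, $\lambda^0=\op_{k-1}/w_{k-1}$ and
\[
a_k=4^{-k}M,\qquad \tau_k=\frac{2^{1-k}}{w_{k-1}},\qquad N_k=2^{k+2}.
\]
(2) For $j=1,\dots,N_k$ compute a minimizer $p^j$ of $L_{\tau_k,a_k}(u^{j-1},\cdot\,;\lambda^{j-1})$, then a minimizer $u^j$ of $L_{\tau_k,a_k}(\cdot,p^j;\lambda^{j-1})$, and set
\[
\lambda^j=\lambda^{j-1}+\tau_k(Bu^j-p^j).
\]
(3) Form the averages
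\[
\ou_k=\frac1{N_k}\sum_{j=1}^{N_k}u^j,\qquad
\op_k=\frac1{N_k}\sum_{j=1}^{N_k}p^j,\qquad
w_k=\frac1{N_k}\sum_{j=1}^{N_k}\max\{a_k,|p^j|\}.
\]
(4) If $k<K$, increase $k$ by one and go to (1). Otherwise return
\[
\hu=\frac1S\sum_{k=1}^K8^k\,\ou_k,\qquad S=\sum_{k=1}^K8^k.
\]
\end{algorithm}

\begin{remarks}
(1) The total number of iterations is $J=2^{K+3}-8$.\\
(2) The minimization in $p$ is explicit. With $y=\lambda^{j-1}+\tau_kBu^{j-1}$ we have $p^j=y/\tau_k$ where $|y|\le\tau_ka_k$, and elsewhere
\[
p^j=\frac{|y|-1+\big((|y|-1)^2+4\tau_ka_k\big)^{1/2}}{2\tau_k}\,\frac{y}{|y|}.
\]
(3) For the ROF problem, the minimization in $u$ is a linear problem with the bilinear form $\alpha(u,v)+(\tau_k\nabla u,\nabla v)$. Only $K=\cO(\log J)$ different matrices occur.
\end{remarks}

The smoothing produces the term $a|q|/s^j$ in the following estimate. This term will control the distance to the comparison function in the norm of the next stage.

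\begin{lemma}[One step]\label{lem:step}
Fix a stage $k$ and write $\tau=\tau_k$, $a=a_k$ and $s^j=\max\{a,|p^j|\}$. Let $v\in X$ with $G(v)<\infty$, $q=Bv$, and
\[
D_j=\frac12\int_\Omega\Big(\frac{|\lambda^j|^2}{\tau}+\tau|Bu^j-q|^2\Big)\dv{x}.
\]
Then for $j=1,\dots,N_k$ we have
\[
\int_\Omega\Big(s^j+\frac{a|q|}{s^j}\Big)\dv{x}+G(u^j)+D_j\le I(v)+\int_\Omega a\dv{x}+D_{j-1}.
\]
\end{lemma}

\begin{proof}
Let $z^j=\lambda^{j-1}+\tau(Bu^{j-1}-p^j)$. By the optimality of $p^j$, this is the gradient of $\varphi_a(|\cdot|)$ at $p^j$. Thus $|z^j|=1-a/s^j$ and $z^j\cdot p^j=s^j-a$, so that
\begin{equation}\label{eq:p-opt}
z^j\cdot(p^j-q)\ge s^j-a-|q|+\frac{a|q|}{s^j}.
\end{equation}
With $b^j=Bu^j-q$, the optimality of $u^j$ and the convexity of $G$ give
\begin{equation}\label{eq:u-opt}
-(\lambda^j,b^j)\ge G(u^j)-G(v).
\end{equation}
Put $\beta=b^j-b^{j-1}$ and $\mu=\lambda^j-\lambda^{j-1}$. Then $z^j=\lambda^j-\tau\beta$ and $p^j-q=b^j-\mu/\tau$, and therefore
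\begin{align*}
z^j\cdot(p^j-q)-\lambda^j\cdot b^j
&=-\frac{\lambda^j\cdot\mu}{\tau}-\tau\,b^j\cdot\beta+\beta\cdot\mu\\
&=\frac{|\lambda^{j-1}|^2-|\lambda^j|^2}{2\tau}+\frac\tau2\big(|b^{j-1}|^2-|b^j|^2\big)-\frac{|\mu-\tau\beta|^2}{2\tau}.
\end{align*}
We integrate this identity and insert \eqref{eq:p-opt} and \eqref{eq:u-opt}.
\end{proof}

\begin{theorem}[Convergence rate]\label{thm:main}
For every $v\in X$ with $|Bv|\le M$, the output of Algorithm~\ref{alg:local} satisfies
\[
I(\hu)\le I(v)+2\cdot4^{-K}\|M\|_{L^1(\Omega)}\le I(v)+\frac{128\,\|M\|_{L^1(\Omega)}}{J^2}.
\]
\end{theorem}

\begin{proof}
We may assume $G(v)<\infty$. Let $q=Bv$, let $\lambda_k$ be the last multiplier of stage $k$, and set
\[
E_k=\int_\Omega\Big(w_k+4^{-k}\frac{|q|^2}{w_k}\Big)\dv{x}.
\]
We have $E_0\le2\|M\|_{L^1}$ and $|\op_k|\le w_k$ for all $k\ge0$.

We average Lemma~\ref{lem:step} over stage $k$. Since $a_k\ge4^{-k}|q|$, and since $G$ and $t\mapsto1/t$ are convex, we obtain
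\begin{equation}\label{eq:averaged}
E_k+G(\ou_k)\le I(v)+4^{-k}\|M\|_{L^1}+\frac{D_0-D_{N_k}}{N_k}.
\end{equation}
The parameters satisfy
\[
\frac1{N_k\tau_k}=\frac{w_{k-1}}8,\qquad \frac{\tau_k}{N_k}=\frac{4^{1-k}}{8\,w_{k-1}}.
\]
Using $u^0=0$, $|\lambda^0|\le1$ and $|\lambda_k|^2\ge2|\lambda_k|-1$ we find
\begin{align*}
\frac{D_0-D_{N_k}}{N_k}
&\le\frac1{16}\int_\Omega\Big(w_{k-1}\big(1-|\lambda_k|^2\big)+4^{1-k}\frac{|q|^2}{w_{k-1}}\Big)\dv{x}\\
&\le\frac18E_{k-1}-\frac18\int_\Omega w_{k-1}|\lambda_k|\dv{x}.
\end{align*}
We insert this in \eqref{eq:averaged}, multiply by $8^k$ and sum over $k$. Since $\sum_{k=1}^K2^k=2^{K+1}-2$, the bound for $E_0$ gives
\begin{equation}\label{eq:summed}
\begin{split}
8^KE_K+\sum_{k=1}^K8^{k-1}\int_\Omega w_{k-1}|\lambda_k|\dv{x}&+\sum_{k=1}^K8^kG(\ou_k)\\
&\le S\,I(v)+2^{K+1}\|M\|_{L^1}.
\end{split}
\end{equation}

It remains to express $B\hu$ by the quantities on the left. Summing the multiplier updates of stage $k$ and recalling the choice of $\lambda^0$ shows
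\[
B\ou_k=\op_k+\frac{\lambda_k-\lambda^0}{N_k\tau_k}=\op_k-\frac18\op_{k-1}+\frac18w_{k-1}\lambda_k.
\]
With $\op_0=0$ it follows that
\[
S\,B\hu=8^K\op_K+\sum_{k=1}^K8^{k-1}w_{k-1}\lambda_k.
\]
By $|\op_K|\le w_K$, the triangle inequality and the convexity of $G$, the left-hand side of \eqref{eq:summed} is at least $S\,I(\hu)$. The assertion follows from $S\ge8^K$ and $J\le2^{K+3}$.
\end{proof}

We say that Algorithm~\ref{alg:local} is run \emph{with tolerance} $\eps$ if $K$ is the smallest positive integer with $2\cdot4^{-K}\|M\|_{L^1}\le\eps$.

\begin{corollary}\label{cor:tolerance}
With tolerance $\eps$, Algorithm~\ref{alg:local} performs at most $8+23(\|M\|_{L^1}/\eps)^{1/2}$ iterations, and $I(\hu)\le I(v)+\eps$ whenever $|Bv|\le M$.
\end{corollary}

\begin{proof}
If $K=1$, then $J=8$. Otherwise $4^K<8\|M\|_{L^1}/\eps$ by minimality, and $J\le8\cdot2^K$. The estimate for $I(\hu)$ is Theorem~\ref{thm:main}.
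\end{proof}

\begin{remarks}
(1) The theorem involves neither the dimension of $X$, nor the norm of $B$, nor an inf-sup constant.\\
(2) If $M$ bounds $|Bu|$ for a minimizer $u$, the energy error is $\cO(1/J^2)$. For the ROF problem it will be essential that $M$ only has to bound $|Bv|$ for an almost minimizing $v$, which need not be known.
\end{remarks}

\subsection{Failure of scalar step sizes}
Let $l=1$, $X=Y$ and $B=\operatorname{id}$. A \emph{scalar method with $J$ iterations} starts from the zero function and generates further functions by the following operations:
\begin{itemize}
\item forming linear combinations of available functions;
\item composing an available function with an arbitrary map $\R\to\R$;
\item at most $J$ times, minimizing $G+\frac\tau2\|\cdot-y\|^2$ for an available function $y$ and a number $\tau>0$.
\end{itemize}
All choices may depend on the problem in any way. This covers the ADMM started from zero with arbitrary scalar step sizes, including restarts, extrapolation, averaging and spatially uniform smoothing. The next proof is a chain argument of the kind used in \cite{ws16}.

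\begin{proposition}[Lower bound]\label{prop:scalar}
For every $J\ge1$ there is a problem \eqref{eq:problem} on $\Omega=(0,1)$ with a minimizer $v$ satisfying $|v|\le1$ such that every function $u$ generated by a scalar method with $J$ iterations satisfies
\[
I(u)-I(v)\ge\frac1{8(J+1)}.
\]
\end{proposition}

\begin{proof}
Let $n=J+1$ and divide $\Omega$ into $4n$ equal intervals. Denote the values of $u\in Y$ by $u^e_1,\dots,u^e_{2n}$ with $e\in\{0,1\}$, and put
\[
s_i^e=u^e_{2i-1}+u^e_{2i},\qquad t_i^e=u^e_{2i-1}-u^e_{2i},\qquad i=1,\dots,n.
\]
Let $G(u)=-\frac1{8n}\sum_{e,i}(s_i^e+t_i^e)$ if $s_1^e=e$ and $s^e_{i+1}=t^e_i$ for both $e$ and all $i<n$, and $G(u)=+\infty$ otherwise. Since $|u^e_{2i-1}|+|u^e_{2i}|=\max\{|s_i^e|,|t_i^e|\}$, we have for $G(u)<\infty$ that
\begin{equation}\label{eq:chain}
I(u)\ge\frac1{8n}\sum_{e,i}|s_i^e-t_i^e|\ge\frac1{8n}\big(|t_n^0|+|1-t_n^1|\big).
\end{equation}
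The function $v$ with $s_i^e=t_i^e=e$ satisfies $|v|\le1$ and $I(v)=0$, so it is a minimizer.

Let $V_k$ be the subspace of all $u$ with $(s_i^0,t_i^0)=(s_i^1,t_i^1)$ for $i>k$, that is, $u^0_i=u^1_i$ for $i>2k$. It is invariant under the first two operations. Since $\|u\|^2$ is a multiple of $\sum_{e,i}((s_i^e)^2+(t_i^e)^2)$, the minimization in the third operation splits into separate problems for $s_1^e$, for the pairs $(t_i^e,s_{i+1}^e)$, and for $t_n^e$. Except for the first, these problems have the same form for both values of $e$. Hence the third operation maps $V_k$ into $V_{k+1}$. Every generated function thus belongs to $V_J$ and satisfies $t_n^0=t_n^1$, and \eqref{eq:chain} proves the claim.
\end{proof}

\section{Application to $TV$-$L^2$ minimization}\label{sec:rof}

Let $d\ge2$, $\alpha>0$ and $g\in L^\infty(\Omega)$. From now on, $u$ denotes the minimizer of
\[
I(v)=|Dv|(\Omega)+\frac\alpha2\|v-g\|^2
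\]
in $BV(\Omega)\cap L^2(\Omega)$. Truncation shows $|u|\le\|g\|_{L^\infty}$, and strong convexity gives
\begin{equation}\label{eq:strong}
\frac\alpha2\|v-u\|^2\le I(v)-I(u).
\end{equation}
We apply Algorithm~\ref{alg:local} with $X=\cS^1(\cT_h)$, $Y=\cL^0(\cT_h)^d$ and $B=\nabla$. The discrete minimizer $u_h$ satisfies $I(u_h)\ge I(u)$, so our bounds for $I(\hu)-I(u)$ also bound $I(\hu)-I(u_h)$. Generic constants $c$ may depend on $d$, $\alpha$, $\|g\|_{L^\infty}$ and the shape regularity, but not on $h$ or the tolerance.

\subsection{Periodic extension and regularization}
We extend functions on $\Omega$ to $\R^d$ by repeated even reflection and keep their names. The extension of $f$ is $f\circ\pi$ with a $1$-Lipschitz folding map $\pi:\R^d\to\overline\Omega$, and it is a function on the torus $\T=\R^d/2\mathbb{Z}^d$. Let $I_\T$ be the functional $I$ with $\Omega$ replaced by $\T$.

Even reflection creates no jumps, so $I_\T(u)=2^dI(u)$. Each of the $2^d$ unit cubes of $\T$ contributes at least $I(u)$ to the energy of any $v\in BV(\T)\cap L^2(\T)$. Therefore
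\begin{equation}\label{eq:torus}
0\le I(v|_\Omega)-I(u)\le I_\T(v)-I_\T(u).
\end{equation}
In particular, $u$ minimizes $I_\T$, and $|Du|(\T)\le c$. We will repeatedly use that, for functions and data bounded by $\|g\|_{L^\infty}$, the quadratic term of $I_\T$ is Lipschitz continuous in both with respect to the $L^1$-norm.

For $\eta,s\in(0,1]$ let $g_s=\rho_s*g$ and $H(p)=(\eta^2+|p|^2)^{1/2}+\frac\eta2|p|^2$. Let $u_{\eta,s}$ minimize $\int_\T H(\nabla v)+\frac\alpha2(v-g_s)^2\dv{x}$. This function is bounded by $\|g\|_{L^\infty}$, is smooth by elliptic regularity \cite{gt01}, and solves
\begin{equation}\label{eq:regularized}
\diver DH(\nabla u_{\eta,s})=\alpha(u_{\eta,s}-g_s)\quad\text{in }\R^d.
\end{equation}
The right-hand side is bounded by $\Lambda=2\alpha\|g\|_{L^\infty}$. The function $\rho_t*u$ satisfies $I_\T(\rho_t*u)\le I_\T(u)+ct$ and $\|\nabla\rho_t*u\|_{L^2(\T)}^2\le c/t$. Using it as a competitor with $t=\eta^{1/2}$ gives
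\begin{equation}\label{eq:reg-energy}
I_\T(u_{\eta,s})\le I_\T(u)+c\big(\eta^{1/2}+\|g-g_s\|_{L^1(\T)}\big).
\end{equation}

\subsection{Discrete comparison functions}
By Corollary~\ref{cor:tolerance}, we have to find a function $M$ with small integral that bounds the gradient of some almost minimizing finite element function. The next lemma reduces this to a question about the continuous problem.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $0<\eps\le1$, $h\le\eps^{3/2}$, and let $v\in C^\infty(\T)$ satisfy $|v|\le\|g\|_{L^\infty}$. Then there is $v_h\in\cS^1(\cT_h)$ with $|\nabla v_h|\le c\,(\kappa_\eps*|\nabla v|)(x_T)$ on every $T\in\cT_h$ and
\[
I(v_h)-I(u)\le I_\T(v)-I_\T(u)+c\,\eps\,\|\nabla v\|_{L^1(\T)}.
\]
\end{lemma}

\begin{proof}
If $v$ is constant we take $v_h=v$. Otherwise let $\tv=\kappa_\eps*v$ and $W=\kappa_\eps*|\nabla v|>0$. From $|\nabla\kappa|\le\kappa$ we get
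\[
|\nabla\tv|\le W,\qquad |D^2\tv|\le W/\eps,\qquad|\nabla W|\le W/\eps.
\]
Since $h\le\eps$, the function $W$ varies by at most a fixed factor on each element. The reflections of $\cT_h$ form a conforming triangulation of $\T$. Let $v_h$ be the nodal interpolant of $\tv$ on it, and $f=v_h-\tv$. Elementwise interpolation estimates in the maximum norm \cite{bs08} give
\[
|f|\le c\,h^2W/\eps,\qquad|\nabla f|\le c\,hW/\eps.
\]
This proves the bound for $|\nabla v_h|$. By Young's inequality,
\[
|\nabla v_h|\le\frac W2+\frac{|\nabla\tv+\nabla f|^2}{2W}\le W+\frac{\nabla\tv}{W}\cdot\nabla f+\frac{|\nabla f|^2}{2W}.
\]
We integrate over $\T$, integrate by parts in the middle term, and use $|\diver(\nabla\tv/W)|\le c/\eps$. As $\int_\T W\dv{x}=\|\nabla v\|_{L^1(\T)}$ and $h^2/\eps^2\le\eps$, this gives
\[
\|\nabla v_h\|_{L^1(\T)}\le(1+c\,\eps)\|\nabla v\|_{L^1(\T)}.
\]
Moreover, $|v_h|\le\|g\|_{L^\infty}$ and $\|v_h-v\|_{L^1(\T)}\le c\,\eps\|\nabla v\|_{L^1(\T)}$. We restrict $v_h$ to $\Omega$ and apply \eqref{eq:torus}.
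\end{proof}

\begin{remarks}
(1) For $h\le1$, the choice $v=\rho_\eps*u$ and $\eps=h^{2/3}$ gives $I(u_h)-I(u)\le c\,h^{2/3}$. The standard estimate has the order $h^{1/2}$, cf.~\cite{bartels15}. The order $h^{2/3}$ was found for straight edges and finite differences in \cite{cc23}.\\
(2) The same $v$ shows that $M=c/\eps$ is admissible, which already gives $\cO(\eps^{-1})$ iterations. To do better, $M$ has to reflect where $u$ can be steep.
\end{remarks}

\subsection{Bounded data}
We obtain this information from a less accurate approximation. For $\tu\in\cS^1(\cT_h)$ and $0<r\le1/2$ we define
\[
m_r[\tu](x)=1+\int_\Omega\frac{|\nabla\tu(y)|}{(r+|x-y|)^d}\dv{y},\qquad x\in\overline\Omega.
\]
The function $m=m_r[\tu]$, extended by reflection, satisfies
\begin{equation}\label{eq:m}
m(x')\le\Big(1+\frac{|x-x'|}{r}\Big)^dm(x),\qquad
\|m\|_{L^1(\Omega)}\le1+c\,|\log r|\,\|\nabla\tu\|_{L^1(\Omega)}.
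\end{equation}

\begin{algorithm}[Nested Local-ADMM]\label{alg:nested}
Choose $\eps\in(0,1/4]$ and let $n$ be the largest integer with $4^{-n}\ge\eps$. Set $\hu_0=0$ and $i=1$.\\
(1) With $r_i=2^{-i}$ define $M_i|_T=r_i^{-1}\,m_{r_i}[\hu_{i-1}](x_T)$ for $T\in\cT_h$.\\
(2) Compute $\hu_i$ by Algorithm~\ref{alg:local} with $M=M_i$ and tolerance $r_i^2$.\\
(3) If $i<n$, increase $i$ by one and go to (1). Otherwise return $\hu_n$.
\end{algorithm}

\begin{theorem}[Bounded data]\label{thm:bounded}
Let $g\in L^\infty(\Omega)$ and $h^{2/3}\le\eps\le1/4$. Then Algorithm~\ref{alg:nested} performs in total at most $c\,\eps^{-3/4}|\log\eps|^{1/2}$ ADMM iterations, and
\[
\frac\alpha2\|\hu_n-u\|^2\le I(\hu_n)-I(u)\le c\,\eps.
\]
\end{theorem}

The difficulty is that $u$ may have jumps which $\hu_{i-1}$ does not show. Such jumps have to be smoothed over a larger distance. We bound the energy needed for this by the error of $\hu_{i-1}$, using the following standard consequence of minimality. A proof is given in Appendix~\ref{app:local}.

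\begin{lemma}[Local bounds]\label{lem:local}
For every cube $Q\subset\R^d$ with $s_Q\le1$ and every $t\in\R$ we have
\[
s_Q\,|Du|(3Q)+s_Q^d\,\|u-t\|_{L^\infty(3Q)}\le c\int_{5Q}|u-t|\dv{x}.
\]
\end{lemma}

\begin{proposition}[Smoothing with variable radius]\label{prop:smoothing}
Let $\tu\in\cS^1(\cT_h)$, $r=2^{-i}$ with an integer $i\ge1$, and $0<\theta\le1/4$. There is $v\in C^\infty(\T)$ with $|v|\le\|g\|_{L^\infty}$, $\|\nabla v\|_{L^1(\T)}\le c$ and
\[
|\nabla v|\le\frac c\theta\,m_r[\tu],\qquad
I_\T(v)-I_\T(u)\le c\,\theta\big(\theta+r+\|u-\tu\|\big).
\]
The constant $c$ does not depend on $\tu$, $r$ or $\theta$.
\end{proposition}

\begin{proof}
Write $m=m_r[\tu]$.

\emph{Step 1: A local length scale.} We consider the half-open dyadic cubes $Q\subset\R^d$ with $r\le s_Q\le1$ and call $Q$ \emph{bad} if
\[
\int_{5Q}|u-\tu|\dv{x}>s_Q\int_{5Q}|\nabla\tu|\dv{x}.
\]
Let $t_Q$ be the mean of $\tu$ over $5Q$. By Poincar\'e's inequality,
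\[
\int_{5Q}|u-t_Q|\dv{x}\le\int_{5Q}|u-\tu|\dv{x}+c\,s_Q\int_{5Q}|\nabla\tu|\dv{x}.
\]
For $x\in Q$ and $y\in5Q$ we have $r+|\pi(x)-\pi(y)|\le c\,s_Q$, and $5Q$ meets a bounded number of reflected copies of $\Omega$. Hence $\int_{5Q}|\nabla\tu|\dv{y}\le c\,s_Q^d\,m(x)$. Lemma~\ref{lem:local} now gives
\begin{align}
s_Q|Du|(3Q)&\le c\int_{5Q}|u-\tu|\dv{y}&&\text{if $Q$ is bad},\label{eq:bad}\\
\|u-t_Q\|_{L^\infty(3Q)}&\le c\,s_Q\,m(x)&&\text{if $Q$ is not bad and $x\in Q$}.\label{eq:good}
\end{align}
Let $\cQ$ be the family of maximal bad cubes, which is disjoint and periodic, and set
\[
\ell(x)=\max\Big\{r,\ \sup_{Q\in\cQ}\big(s_Q-\dist(x,Q)\big)\Big\}.
\]
This function is periodic and $1$-Lipschitz, and $r\le\ell\le1$.

We claim that for every $x$ there is $t\in\R$ with
\begin{equation}\label{eq:osc}
|u(y)-t|\le c\,\ell(x)\,m(x)\quad\text{for almost all $y$ with $|y-x|\le\ell(x)$}.
\end{equation}
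If $\ell(x)=1$, we take $t=0$ and use $m\ge1$. Otherwise let $Q\ni x$ be the dyadic cube with $\ell(x)<s_Q\le2\ell(x)$, so that $r\le s_Q\le1$. If $Q$ were bad, it would lie in a cube of $\cQ$, which would imply $\ell(x)\ge s_Q$. So \eqref{eq:good} applies and proves \eqref{eq:osc}.

Next, $\ell\le r+\sum_{Q\in\cQ}s_Q\chi_{3Q}$. By periodicity and \eqref{eq:bad},
\[
\int_\T\ell\dv{|Du|}\le c\,r+c\sum_{Q\in\cQ,\ Q\subset[0,2)^d}\ \int_{5Q}|u-\tu|\dv{x}.
\]
Each integral in the sum is at most $c\int_Qf^*\dv{x}$, where $f^*$ is the Hardy--Littlewood maximal function of $f=(u-\tu)\chi_{[-2,4]^d}$. The cubes are disjoint and the maximal operator is bounded on $L^2(\R^d)$. Therefore
\begin{equation}\label{eq:ell}
\int_\T\ell\dv{|Du|}\le c\big(r+\|u-\tu\|\big).
\end{equation}

\emph{Step 2: Definition and gradient of $v$.} The smooth periodic function $\delta=\theta\,\rho_{r/2}*\ell$ satisfies
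\[
\tfrac12\theta\ell\le\delta\le\tfrac32\theta\ell,\qquad|\nabla\delta|\le\theta.
\]
For $|\xi|\le1$ the map $\Phi_\xi(y)=y+\delta(y)\xi$ is a diffeomorphism of $\R^d$ and of $\T$, with $\det D\Phi_\xi=1+\xi\cdot\nabla\delta\in[3/4,5/4]$. We define
\[
v(x)=\int\rho(\xi)\,u\big(\Phi_\xi^{-1}(x)\big)\dv{\xi},
\]
so that $|v|\le\|g\|_{L^\infty}$. For fixed $x$, the inverse of $\xi\mapsto y=\Phi_\xi^{-1}(x)$ is $y\mapsto\xi=(x-y)/\delta(y)$. Substituting it gives, for every $t\in\R$,
\[
v(x)-t=\int k(x,y)\big(u(y)-t\big)\dv{y},\qquad
k(x,y)=\frac{\rho(\xi)\big(1+\xi\cdot\nabla\delta(y)\big)}{\delta(y)^d}.
\]
In particular, $v$ is smooth. On the support of $k$ we have $|x-y|\le\delta(y)$. There, $\frac45\delta(x)\le\delta(y)\le\frac43\delta(x)$, and hence
\[
|x-y|\le\tfrac43\delta(x)\le\ell(x),\qquad|\nabla_xk(x,y)|\le c\,\delta(x)^{-d-1}.
\]
We differentiate with $t$ fixed and then choose $t$ as in \eqref{eq:osc}. This gives $|\nabla v(x)|\le c\,\ell(x)m(x)/\delta(x)\le c\,m(x)/\theta$.

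\emph{Step 3: Energy of $v$.} We show that
\begin{equation}\label{eq:inner}
\|\nabla v\|_{L^1(\T)}\le(1+2\theta^2)|Du|(\T),\qquad
\|v-u\|_{L^1(\T)}\le c\int_\T\delta\dv{|Du|}.
\end{equation}
For fixed $\delta$, the map $u\mapsto v$ is linear and continuous on $L^1(\T)$. By mollification and lower semicontinuity it suffices to prove \eqref{eq:inner} for a smooth function in place of $u$.

Let $\nu=\nabla u/|\nabla u|$ where $\nabla u\ne0$. We have $(\det D\Phi_\xi)(D\Phi_\xi)^{-\top}\nu=\nu+\sigma_\xi$ with
\[
\sigma_\xi=(\xi\cdot\nabla\delta)\nu-(\xi\cdot\nu)\nabla\delta,\qquad|\sigma_\xi|\le2\theta.
\]
A change of variables and $|\nu+\sigma_\xi|\le\frac12(1+|\nu+\sigma_\xi|^2)$ give
\[
\int_\T|\nabla(u\circ\Phi_\xi^{-1})|\dv{x}=\int_\T|\nu+\sigma_\xi||\nabla u|\dv{y}\le\int_\T\big(1+\nu\cdot\sigma_\xi+2\theta^2\big)|\nabla u|\dv{y}.
\]
The term $\nu\cdot\sigma_\xi$ is linear in $\xi$, so it vanishes upon integration against $\rho$. This proves the first estimate. For $0\le t\le1$ we have $\delta\le\frac43\,\delta\circ\Phi_{t\xi}$, and therefore
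\begin{align*}
\|u\circ\Phi_\xi^{-1}-u\|_{L^1(\T)}&\le c\,\|u-u\circ\Phi_\xi\|_{L^1(\T)}\\
&\le c\int_0^1\!\!\int_\T\delta\,|\nabla u|\circ\Phi_{t\xi}\dv{y}\dv{t}\le c\int_\T\delta|\nabla u|\dv{x}.
\end{align*}
This proves the second estimate. The bound for $I_\T(v)$ follows from \eqref{eq:inner}, \eqref{eq:ell} and $\delta\le\frac32\theta\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Let $e_i=I(\hu_i)-I(u)$. Corollary~\ref{cor:tolerance} with $v=0$ shows that
\begin{equation}\label{eq:trivial}
\|\nabla\hu_i\|_{L^1(\Omega)}\le I(\hu_i)\le I(0)+1\le c,\qquad 0\le i\le n.
\end{equation}
Fix $1\le i\le n$ and write $r=r_i$ and $m=m_r[\hu_{i-1}]$. Note that $h\le r^3$. We apply Proposition~\ref{prop:smoothing} with $\tu=\hu_{i-1}$, and then Lemma~\ref{lem:interp} with $r^2$ in place of $\eps$. By \eqref{eq:m} we have $\kappa_{r^2}*m\le c\,m$. So for every $\theta\in(0,1/4]$ there is $v_h\in\cS^1(\cT_h)$ with
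\[
|\nabla v_h|\le\frac{c_1}\theta\,m(x_T)\ \text{ on each }T,\qquad
I(v_h)-I(u)\le c\,\theta\big(\theta+r+e_{i-1}^{1/2}\big)+c\,r^2.
\]
Here we used \eqref{eq:strong}, and $c_1$ does not depend on $i$ or $\theta$.

If $c_1r\le1/4$, we choose $\theta=c_1r$. Then $|\nabla v_h|\le M_i$, and Corollary~\ref{cor:tolerance} gives
\[
e_i\le c\,r_i^2+c\,r_i\,e_{i-1}^{1/2}.
\]
If $c_1r>1/4$, the same inequality follows from \eqref{eq:trivial}. The numbers $y_i=4^ie_i$ thus satisfy $y_0\le c$ and
\[
y_i\le c\big(1+y_{i-1}^{1/2}\big)\le c'+\tfrac12y_{i-1}.
\]
They are uniformly bounded, and $e_n\le c\,4^{-n}\le c\,\eps$.

By \eqref{eq:m}, \eqref{eq:trivial} and $h\le r_i$ we have $\|M_i\|_{L^1}\le c\,i\,2^i$. According to Corollary~\ref{cor:tolerance}, the total number of iterations is at most
\[
c\sum_{i=1}^n(i\,8^i)^{1/2}\le c\,n^{1/2}\,8^{n/2}\le c\,|\log\eps|^{1/2}\eps^{-3/4}.\qedhere
\]
\end{proof}

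\subsection{Piecewise Lipschitz data}
For images with regular edges we obtain the rate $1/J^2$ up to a logarithmic factor.

\begin{assumption}\label{ass:edges}
There is a compact embedded $C^2$ hypersurface $\Gamma\subset\Omega$ without boundary, possibly empty or disconnected, such that $g$ is Lipschitz continuous on each connected component of $\Omega\setminus\Gamma$.
\end{assumption}

An example is the characteristic function of a disk plus a Lipschitz perturbation, which is the image underlying the experiments in \cite{bm17}. In this subsection, constants may also depend on $\Gamma$ and on the Lipschitz constants.

The edge set is not an input of the method. We let $\omega_\eps$ be the largest function $\omega:\R^d\to\R$ such that
\begin{equation}\label{eq:omega}
\omega\le\frac1{1+|\nabla g_\eps|}\qquad\text{and}\qquad x\mapsto\omega(x)+\frac{|x|^2}2\ \text{ is convex}.
\end{equation}
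Thus $\omega_\eps+|x|^2/2$ is the convex envelope of $(1+|\nabla g_\eps|)^{-1}+|x|^2/2$. The conditions \eqref{eq:omega} are invariant under translation by periods, so $\omega_\eps$ is periodic. Since $|\nabla g_\eps|\le c/\eps$, comparison with a constant shows $\eps/c\le\omega_\eps\le1$. By convexity, for every $x_0$ there is $\xi\in\R^d$ with
\begin{equation}\label{eq:support}
\omega_\eps(x)\ge\omega_\eps(x_0)+\xi\cdot(x-x_0)-\tfrac12|x-x_0|^2\quad\text{for all }x.
\end{equation}
Taking $x=x_0+\xi$ gives $|\xi|^2\le2$. Hence $\omega_\eps$ is $\sqrt2$-Lipschitz, and
\begin{equation}\label{eq:slow}
\frac1{\omega_\eps(x')}\le\Big(1+c\,\frac{|x-x'|}\eps\Big)\frac1{\omega_\eps(x)}.
\end{equation}
The following estimate is proved in Appendix~\ref{app:bernstein}.

\begin{proposition}[Gradient bound]\label{prop:bernstein}
Let $g\in L^\infty(\Omega)$ and $0<\eps\le1$. For all sufficiently small $\eta>0$, depending on $\eps$, we have $|\nabla u_{\eta,\eps}|\le c/\omega_\eps$, where $c$ depends only on $d$, $\alpha$ and $\|g\|_{L^\infty}$.
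\end{proposition}

\begin{theorem}[Piecewise Lipschitz data]\label{thm:edges}
Let Assumption~\ref{ass:edges} hold and $h^{2/3}\le\eps\le1/4$. Then Algorithm~\ref{alg:local} with $M|_T=|\log\eps|/\omega_\eps(x_T)$ and tolerance $\eps$ performs at most $c\,\eps^{-1/2}|\log\eps|$ iterations, and
\[
\frac\alpha2\|\hu-u\|^2\le I(\hu)-I(u)\le c\,\eps.
\]
\end{theorem}

\begin{proof}
The assumption implies $\|g-g_\eps\|_{L^1(\T)}\le c\,\eps$. Let $v=u_{\eta,\eps}$ with $\eta\le\eps^2$ so small that Proposition~\ref{prop:bernstein} applies. By \eqref{eq:reg-energy} we have $I_\T(v)\le I_\T(u)+c\,\eps$, and in particular $\|\nabla v\|_{L^1(\T)}\le c$. Lemma~\ref{lem:interp} and \eqref{eq:slow} provide $v_h\in\cS^1(\cT_h)$ with
\[
|\nabla v_h|\le\frac{c_2}{\omega_\eps(x_T)}\ \text{ on each }T,\qquad I(v_h)\le I(u)+c\,\eps.
\]
If $|\log\eps|\ge c_2$, the error bound follows from Corollary~\ref{cor:tolerance}. Otherwise $\eps$ is bounded from below, and it follows by comparison with the zero function.

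To count the iterations we bound $\omega_\eps$ from below. Choose $t_0>0$ less than $\dist(\Gamma,\partial\Omega)$ and less than the radius of a tubular neighborhood of $\Gamma$. Let $f=\psi(\dist(\cdot,\Gamma))$, where $\psi$ is smooth and nondecreasing, $\psi(t)=t$ near zero, and $\psi$ is constant for $t\ge t_0$. If $\Gamma$ is empty, let $f=1$. Since $f$ is constant near $\partial\Omega$, its reflection is smooth there. Set
\[
\zeta=(f^2+\eps^2)^{1/2}.
\]
Near $\Gamma$ we may locally replace $f$ by the signed distance, which is of class $C^2$, without changing $\zeta$. Therefore
\[
D^2\zeta=\frac f\zeta D^2f+\frac{\eps^2}{\zeta^3}\nabla f\otimes\nabla f\ge-c\operatorname{Id}.
\]
Where $\dist(\cdot,\Gamma)>\eps$ we have $|\nabla g_\eps|\le c$ and $\zeta\le c$. In the rest of $\Omega$ we have $|\nabla g_\eps|\le c/\eps$ and $\zeta\le c\,\eps$. So $\zeta/c$ satisfies \eqref{eq:omega} for a suitable $c$, and $\omega_\eps\ge\zeta/c$. With \eqref{eq:slow} and $h\le\eps$ we conclude that
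\[
\|M\|_{L^1}\le c\,|\log\eps|\int_\Omega\frac1\zeta\dv{x}\le c\,|\log\eps|^2.
\]
Corollary~\ref{cor:tolerance} completes the proof.
\end{proof}

\begin{remark}
For $\eps=h^{2/3}$, Theorems~\ref{thm:bounded} and~\ref{thm:edges} give the iteration numbers $h^{-1/2}$ and $h^{-1/3}$ up to logarithmic factors. The bound $\eps^{-3/2}$ corresponds to $h^{-1}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The analysis leads to the following conclusions.
\begin{itemize}
\item For problems \eqref{eq:problem} with a known bound on $|Bu|$ at a minimizer, local step sizes combined with smoothing and averaging give the rate $1/J^2$ with a constant independent of the number of unknowns. Scalar step sizes cannot.
\item For the ROF problem on the cube and tolerances $\eps\ge h^{2/3}$, the mesh-independent rate of the energy improves from $J^{-2/3}$ to $J^{-4/3}$ for all bounded data, and to $J^{-2}$ under Assumption~\ref{ass:edges}, up to logarithmic factors. None of the constants of the analysis enters the algorithms.
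\item The bounds count exactly solved linear problems with variable coefficients, which in general cannot be diagonalized by the fast Fourier transform. The cost of evaluating $M$ is not included, and we have not carried out numerical experiments.
\item We do not claim that the exponents $3/4$ and $1/2$ are optimal. Whether the exponent $1/2$ can be attained for all bounded data remains open.
\end{itemize}

\appendix

\section{Local bounds for the minimizer}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $u_\eta=u_{\eta,\eta}$. By \eqref{eq:reg-energy} and strong convexity, $u_\eta\to u$ in $L^2(\T)$ as $\eta\to0$, and $\|\nabla u_\eta\|_{L^1(\T)}\le c$. Let $\psi\ge0$ be Lipschitz continuous with compact support in $\R^d$, and let $q\ge1$. We test \eqref{eq:regularized} with $\psi f_\eta$, where $f_\eta=(u_\eta-t)_+^q$. Since $DH(p)\cdot p\ge|p|-\eta$ and $|DH(p)|\le1+\eta|p|$, and since $u_\eta$ is uniformly bounded, we obtain for fixed $\psi$, $q$ and $t$ that
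\[
\int\psi|\nabla f_\eta|\dv{x}\le\int(|\nabla\psi|+\Lambda\psi)f_\eta\dv{x}+\cO(\eta).
\]
By lower semicontinuity, $f=(u-t)_+^q$ satisfies
\begin{equation}\label{eq:caccioppoli}
\int\psi\dv{|Df|}\le\int(|\nabla\psi|+\Lambda\psi)f\dv{x}.
\end{equation}
The same holds for $f=(t-u)_+^q$.

Let $Q_n=(3+2^{1-n})Q$ for $n\ge0$. Choose cutoff functions $0\le\psi_n\le1$ supported in $Q_n$, with $\psi_n=1$ on $Q_{n+1}$ and $|\nabla\psi_n|\le c\,2^n/s_Q$. The choice $q=1$ and $\psi=\psi_0$, for both signs, gives the bound for $|Du|(3Q)$.

For the second bound we use Moser's iteration. Let $\gamma=d/(d-1)$. The Sobolev inequality $\|\psi_nf\|_{L^\gamma}\le c\,|D(\psi_nf)|(\R^d)$ and \eqref{eq:caccioppoli} with $q=\gamma^n$ yield
\[
\|(u-t)_+\|_{L^{\gamma^{n+1}}(Q_{n+1})}\le\Big(\frac{c\,2^n}{s_Q}\Big)^{\gamma^{-n}}\|(u-t)_+\|_{L^{\gamma^n}(Q_n)}.
\]
Since $\sum_{n\ge0}\gamma^{-n}=d$ and $\sum_{n\ge0}n\gamma^{-n}<\infty$, it follows that
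\[
\|(u-t)_+\|_{L^\infty(3Q)}\le c\,s_Q^{-d}\|(u-t)_+\|_{L^1(5Q)}.
\]
The function $(t-u)_+$ is treated in the same way.
\end{proof}

\section{The weighted gradient bound}\label{app:bernstein}

\begin{proof}[Proof of Proposition~\ref{prop:bernstein}]
Write $v=u_{\eta,\eps}$, $\omega=\omega_\eps$ and $W=|\nabla v|$. Let $P$ be the maximum of $\omega W$ on $\T$, attained at $x_0$. If $W(x_0)\le1$, then $P\le1$. So assume $W(x_0)>1$, and rotate coordinates such that $\nabla v(x_0)=W(x_0)e_d$. Subscripts on $v$, $W$ and $H$ denote partial derivatives, and all quantities are evaluated at $x_0$.

Let $\widetilde\omega$ be the paraboloid on the right-hand side of \eqref{eq:support}. Near $x_0$ we have $W\le P/\widetilde\omega$, with equality at $x_0$. With $b=\xi/\omega=(b',b_d)$ this implies
\begin{equation}\label{eq:maximum}
\nabla W=-Wb,\qquad D^2W\le W\big(2\,b\otimes b+\omega^{-1}\operatorname{Id}\big),\qquad|b|^2\le2/\omega^2.
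\end{equation}

Write $H(p)=\Psi(|p|)$, $A_1=\Psi'(W)/W$ and $A_2=\Psi''(W)$. Since $W>1\ge\eta$, we have
\begin{equation}\label{eq:A}
0<A_2\le A_1,\qquad A_1W\le1+\eta W,\qquad A_2\le2\eta,\qquad\Psi'''(W)\le0.
\end{equation}
At $p=We_d$ the Hessian of $H$ is $\operatorname{diag}(A_1,\dots,A_1,A_2)$. Up to permutations of the indices, the only nonzero third derivatives are $H_{ddd}=\Psi'''(W)$ and $H_{iid}=(A_2-A_1)/W$ for $i<d$.

Equation \eqref{eq:regularized} reads $\sum_{i,j}H_{ij}v_{ij}=\alpha(v-g_\eps)$. We differentiate it in the direction $e_d$ and use
\[
W_k=v_{kd},\qquad W_{ii}=v_{iid}+\frac1W\sum_{k<d}v_{ik}^2\ge v_{iid}.
\]
This gives
\begin{equation}\label{eq:differentiated}
\alpha(W-|\nabla g_\eps|)\le\sum_iH_{ii}W_{ii}+\sum_{i,j,k}H_{ijk}v_{ij}W_k.
\end{equation}
By \eqref{eq:maximum} and \eqref{eq:A}, the first sum is at most
\[
2A_1W|b'|^2+2A_2Wb_d^2+dA_1W/\omega.
\]
The second sum equals
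\[
\Psi'''(W)W^2b_d^2+2(A_2-A_1)W|b'|^2+(A_1-A_2)\,b_d\sum_{i<d}v_{ii}.
\]
The equation itself gives $A_1\sum_{i<d}v_{ii}=\alpha(v-g_\eps)+A_2Wb_d$. The last term is therefore at most $\Lambda|b|+A_2Wb_d^2$. The two terms containing $A_1W|b'|^2$ cancel, and \eqref{eq:differentiated} becomes
\[
\alpha(W-|\nabla g_\eps|)\le dA_1W/\omega+\Lambda|b|+3A_2W|b|^2.
\]
We multiply by $\omega$ and use $\omega|\nabla g_\eps|\le1$, \eqref{eq:maximum} and \eqref{eq:A} to arrive at
\[
\alpha P\le\alpha+d+\sqrt2\,\Lambda+\eta\Big(\frac d\omega+\frac{12}{\omega^2}\Big)P.
\]
Since $\omega\ge\eps/c$, the last term is at most $\alpha P/2$ for sufficiently small $\eta$. Hence $P\le2(\alpha+d+\sqrt2\,\Lambda)/\alpha$.
\end{proof}

\end{document}
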